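# How Far Can Swaps Improve Greedy Random Bipartite Matching? Lower Bounds and Improving Paths in the Balanced Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-cost bipartite matching is often approximated by matching greedily and then letting small groups of vertices exchange partners whenever this lowers the cost. Shen, Zhai and Ouyang base their formulas for random bipartite matching on this process with two-vertex swaps. This paper asks how far the process can go when the swaps are chosen in the best possible way. We take $n$ vertices on each side and independent costs with distribution function $x^D$ on $[0,1]$, for fixed $D\ge1$. The following hold with high probability as $n\to\infty$.

(i) For $D=1$, every improving sequence of two-vertex swaps from the greedy matching ends at total cost at least $(0.01-o(1))\ln n$, whereas the optimum tends to $\pi^2/6$.

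(ii) If $D(k-1)>2$, some sequence of $O(n)$ improving swaps, each among at most $k$ demand vertices, leads from the greedy matching to the exact optimum.

(iii) For two-vertex swaps that each form a previously unused pair and restore only greedy pairs, $D=2$ is a sharp threshold. Such swaps can reach the optimum when $D>2$. They save only a vanishing fraction of the greedy cost when $1<D\le2$, and asymptotically half of it at best when $D=1$.

## 1. Introduction

### 1.1. Background

Planning models for mobility services need the expected cost of matching random customers to random vehicles. Shen et al. (2024) build such estimates on a model with independent costs, which they call RBMP-I. They replace its optimal matching by a two-step process: greedy matching in random order, followed by swaps between two demand vertices.

They show that the greedy step is already nearly optimal when supply far exceeds demand. For other sizes, including the balanced case, they expect the refined matching to be nearly optimal. They leave out larger swaps on the grounds of diminishing returns.

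This raises two questions. Could a better choice of two-vertex swaps close the gap to the optimum? How much do slightly larger swaps add?

### 1.2. Swap Refinement Problem

We study all matchings that can be reached from the greedy matching by cost-decreasing swaps. The swaps may be planned with full knowledge of the costs, and their number is unlimited. A lower bound in this setting therefore applies to every rule for choosing swaps.

Planning can make a large difference. A swap that removes an expensive pair may replace it by an almost equally expensive pair elsewhere, which then pays for further swaps. Informally, our construction loses about $n^{-1/2}$ each time two-vertex swaps carry this surplus to a prescribed place, while repairing a typical greedy pair gains about $n^{-1/D}$. The two scales meet at $D=2$.

### 1.3. Contribution

All results concern the balanced problem with independent power-law costs and hold with high probability.

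- **Proposition 1.** For uniform costs, no improving sequence of two-vertex swaps from the greedy matching comes within a bounded factor of the optimum.
- **Proposition 2.** For $1\le D\le2$, we find the leading term of the lowest reachable cost when all but a few swaps are *fresh*. A fresh swap forms a previously unused pair and restores only greedy pairs.
- **Proposition 3.** The exact optimum is reachable by fresh two-vertex swaps if $D>2$, by three-vertex swaps if $D>1$, and by four-vertex swaps for every $D\ge1$.

Thus, for uniform costs, raising the swap size from two to four takes the best achievable approximation ratio from order $\ln n$ to exactly one.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 prove the lower bounds, Section 6 gives the construction, and Section 7 concludes.

## 2. Literature Review

For uniform costs, the logarithmic cost of greedy matching goes back to Kurtzberg (1962). Aldous (1992, 2001) proved that the optimal cost converges in probability to $\pi^2/6$. Karp et al. (1994) gave a fast heuristic, not based on swaps, with expected cost at most $3+o(1)$.

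For deterministic instances, Sandholm (1998) showed that individually rational swap contracts need not lead to an optimal allocation. Jiang et al. (2026) study a pairwise-exchange solver for optimal transport and show that its local optima are global for Monge costs. In random fitness landscapes, the existence of monotone paths to the optimum is called accessibility (Hegarty and Martinsson, 2014). Those landscapes have independent randomness at each state, whereas here $n^2$ costs determine all $n!$ values. We know of no earlier result on the best matching reachable by bounded swaps in the random assignment problem.

Several ideas below come from other settings:

- Smoothed analysis of local search uses independent small improvements in union bounds (Englert et al., 2014; Etscheid and Röglin, 2017).
- The grouping of commuting swaps in Section 5 is the normal form of Cartier and Foata (1969).
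- The expansion argument in Lemma 4 follows Talagrand (1995) and Frieze and Sorkin (2007).
- The slides in Section 6 form an ejection chain in the sense of Glover (1996).
- Our paths of helpers resemble the discs with which Babson et al. (2011) prove simple connectivity of random 2-complexes. The exponent $1/2$ appears there too.

**Table 1.** Lowest cost reachable from the greedy matching, with high probability.

| Swaps allowed | $D=1$ | $1<D\le2$ | $D>2$ |
|---|---|---|---|
| Two vertices, fresh | $(\frac12+o(1))\ln n$ | $(1-o(1))\times$ greedy | Optimum |
| Two vertices, arbitrary | $\Theta(\ln n)$ | Open | Optimum |
| Up to three vertices | Open | Optimum | Optimum |
| Up to four vertices | Optimum | Optimum | Optimum |

## 3. Balanced RBMP-I

### 3.1. Problem Definition

There are $n$ demand vertices (rows) and $n$ supply vertices (columns). The costs $c_{uv}$ are independent, with distribution function $F(x)=x^D$ on $[0,1]$ for a fixed real $D\ge1$. Write $c(M)$ for the total cost of a matching $M$, and $M^*$ for the optimal perfect matching. Put $\ell=\ln n$. "W.h.p." means with probability tending to one as $n\to\infty$. Implicit constants may depend on $D$.

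The greedy matching $\bar M$ takes the rows in random order and gives each its cheapest available column. Relabel the vertices so that the $u$-th row receives column $u$, and put $g_u=c_{uu}$. The $g_u$ are independent, with
$$\Pr(g_u>x)=(1-x^D)^{n-u+1}.\tag{1}$$
Given the $g_u$, the other costs are independent. The law of $c_{uv}$ is $F$ for $v<u$, and is $F$ conditioned to exceed $g_u$ for $v>u$.

A **$k$-swap** permutes the columns of at most $k$ rows. Its **saving** is the decrease in total cost, and it is **improving** if the saving is positive.

In a sequence starting at $\bar M$, a pair is **new** if it belongs to no earlier matching of the sequence. A 2-swap is **fresh** if it forms two new pairs, or one new pair and one pair of $\bar M$. Otherwise it is **stale**.

### 3.2. Greedy Matching Cost

**Lemma 1.** *Let $j=j(n)\in\{1,\dots,n\}$. W.h.p. the following hold.*

*(a) If $D=1$, then $c(\bar M)\sim\ell$, and the $j$ largest $g_u$ sum to at most $\ln j+o(\ell)$.*

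*(b) If $D>1$, then $c(\bar M)\sim\frac{D}{D-1}\Gamma(1+\frac1D)n^{1-1/D}$. If also $j=o(n)$, the $j$ largest $g_u$ sum to $o(c(\bar M))$.*

*(c) $c(M^*)\le(\pi^2/6+o(1))^{1/D}n^{1-1/D}$.*

**Proof.** The asymptotics of $c(\bar M)$ follow from (1) and Chebyshev's inequality.

The $j$ largest $g_u$ sum to at most $jx+\sum_u(g_u-x)_+$. By (1), the last sum has mean at most $\int_x^1y^{-D}dy$, and for $D=1$ it has bounded variance. Take $x=j^{-1/D}$, and apply Chebyshev's inequality if $D=1$ and Markov's inequality if $D>1$.

For (c), apply Aldous's limit theorem to the uniform costs $c_{uv}^D$ and use Jensen's inequality. ∎

## 4. Arbitrary Two-Vertex Swaps

Throughout this section $D=1$, and we do not condition on the greedy process.

### 4.1. Sequences with a Small Total Saving

**Lemma 2.** *Let $N=\lceil n^{0.99}\rceil$. W.h.p., every improving sequence of 2-swaps that starts from a perfect matching of cost at most $2\ell$, and saves at most $\ell^{-2}$ in total, moves fewer than $N$ rows.*

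The idea is that most moved rows must end on cheap pairs. Arriving at such a pair forces a numerical coincidence, and too few coincidences are available.

**Proof.** Put $\tau=\ell^2/N$ and $\tau'=\ell^4\tau$. W.h.p. the following hold for all intervals $J$ of length $3\tau'$.

- **(P1)** For distinct vertices $x,x'$ on one side, only $O(n\tau')$ vertices $z$ on the other side have $c_{xz}-c_{x'z}\in J$.
- **(P2)** For any row $p$ and column $w$, only $O((n\tau')^2)$ pairs $(a,v)$ with $a\ne p$ and $v\ne w$ have both $c_{av}\le\tau$ and $c_{aw}+c_{pv}\in J$.
- **(P3)** Only $o(N)$ four-cycles have all their costs at most $2\tau$.

Since $n\tau\ge n^{0.01}$, (P1) follows from Chernoff's bound on a grid of intervals. In the same way, each row has $O(n\tau')$ costs in any such interval. Hence $O(n^2\tau')$ pairs meet the second condition of (P2). Each meets the first independently with probability $\tau$, which gives (P2). Markov's inequality gives (P3).

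Suppose a sequence violates the lemma, and stop it once $N$ or $N+1$ rows have moved. Let $H$ be the graph of all pairs ever held by these rows, and let $H_0\subseteq H$ consist of their initial and final pairs. Then $N\le|H_0|\le2N+2$ and $c(H_0)\le4\ell$. The expected number of edge sets with these two properties, each with a distinguished subset, is at most
$$\sum_{h=N}^{2N+2}2^h\binom{n^2}{h}\frac{(4\ell)^h}{h!}\le n^{(0.04+o(1))N}.\tag{2}$$

*Step 1: encoding the sequence.* Grow a graph $G$ from $H_0$ by reading the swaps in order. The pairs that a swap removes are already in $G$. If it forms pairs outside $G$, add them, and call this a *swap step*.

A swap step is specified by a *candidate* in $G$. If it adds two edges, the candidate is the set of two removed pairs. If it adds one edge, the candidate is the three-edge path whose end edges are the removed pairs.

Keep a list of all pairs of disjoint edges and all three-edge paths of $G$, appending new ones in lexicographic order as $G$ grows. A *code* is a set of marked positions in this list. To run a code, repeatedly execute the first marked position that is occupied and not yet executed, revealing the costs of the added edges. The code *succeeds* if all marks are executed, no added edge was already present, and the savings are positive with sum at most $\ell^{-2}$.

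Any initial part of our growth process yields a successful code: run the procedure, and mark a position as soon as the candidate of one of our steps occupies it. The order of execution may change. This is harmless, because the steps add disjoint sets of edges and candidates never leave the list.

Put $\lambda=N\ell^2$. Given the past, the saving $s$ of a swap step has density at most one, so $\mathbb E[e^{-\lambda s};s>0]\le1/\lambda$. Hence, given the costs on $H_0$, a code with $j$ marks succeeds with probability at most $e^N\lambda^{-j}$.

While $|G|\le N\ell+2$, the list has length at most $L_0=2N^2\ell^2$. If $|H|>N\ell$, stop when $|G|$ first exceeds $N\ell$. This gives a successful code with at least $N\ell/3$ marks. For a fixed $H_0$, such a code exists with probability at most
$$e^Ne^{-N\ell/3}(1+e/\lambda)^{L_0}=n^{-(1/3-o(1))N}.$$
By (2), we may therefore assume that $|H|\le N\ell$.

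*Step 2: closers.* Call a swap *tight* if it saves at most $\tau$. Only $o(N)$ swaps of the sequence are not tight. Consequently, all but $o(N)$ final pairs $(a,v)$ of moved rows have three properties:

- $c_{av}\le\tau$;
- both $a$ and $v$ have degree at most $\ell^2$ in $H$;
- the last swap forming $(a,v)$ is tight.

A *closer* of such a pair is a four-cycle $a,v,p,q$ in $H$ with
$$0<c_{aq}+c_{pv}-c_{av}-c_{pq}\le\tau'.\tag{3}$$
Its *sides* are $(a,q)$ and $(p,v)$, and its *base* is $(p,q)$. We choose a closer with the following property:

(∗) No tight swap of the sequence removes the base and forms a side.

Start with the last swap that forms $(a,v)$. Suppose a tight swap replaces $(a,w),(p,q)$ by $(a,q),(p,w)$. Then $w\ne v$, since a swap and its reverse cannot both improve. Replace $q$ by $w$. This raises the quantity in (3) by a positive amount of at most $\tau$. Treat the other side symmetrically. At most $\ell^4$ four-cycles of $H$ contain $(a,v)$, so the process stops at a closer satisfying (∗).

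Discard the pairs whose chosen closer has both sides in $H_0$. There are only $o(N)$ of them. Indeed, $H_0$ has $o(N)$ edges costing more than $\tau$, each is a side of at most two chosen closers, and (P3) covers the remaining cases. Let $I\subseteq H_0$ be the set of remaining pairs, so that $|I|=(1-o(1))N$.

*Step 3: special steps.* Grow $G$ again, with one added rule. Whenever $G$ contains both sides of the closer of a pair in $I$ but not its base, add the base before reading the next swap. Call this a step of *type 1*.

A step *triggers* a pair of $I$ if it puts the last missing side of that pair's closer into $G$. Every pair of $I$ is triggered, and each added edge triggers at most two pairs.

Consider a tight swap step that triggers $(a,v)$ and is not followed by a type 1 step. By symmetry, suppose it adds $(a,q)$, replacing $(a,w),(u,q)$ by $(a,q),(u,w)$. It cannot also add $(p,v)$, since it would then reverse the closer. It cannot add the base, which shares $q$ with $(a,q)$. So the path $a,v,p,q$ was already in $G$. We say that this step has *type 2* if it adds two edges, and *type 3* if it adds one.

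A swap step and the $z\ge1$ type 1 steps following it trigger at most $4+2z\le6z$ pairs. A swap step with $z=0$ triggers at most four. Hence there are at least $N/7$ steps of types 1–3.

Give each of these types its own list of candidates, determined by $G$, its costs and $I$. Again, candidates never leave a list. A code now marks positions in all four lists, and success also requires (3) at each step of type 1 or 2.

- **Type 1.** A candidate is a three-edge path with middle edge in $I$. There are at most $L_1=O(N\ell^4)$ of them. Condition (3) has conditional probability at most $\tau'$.

- **Type 2.** A candidate consists of the path $a,v,p,q$ and the edges $(a,w),(u,q)$. Choosing $(a,v)$, then $p$ and $w$, then $(u,q)$ gives at most $L_2=O(N^2\ell^5)$ candidates. Condition (3) confines $c_{aq}$ to an interval of length $\tau'$. Integrating over $c_{uw}$ then gives a combined factor $\tau'/\lambda$ in the success probability.

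- **Type 3.** A candidate consists of paths $a,v,p,q$ and $a,w,u,q$ with $(a,v)\in I$, $u\ne p$, and
$$0<c_{aw}+c_{pv}-c_{av}+c_{uq}-c_{uw}-c_{pq}\le2\tau'.\tag{4}$$
Here $u\ne p$ follows from (∗), and (4) comes from adding the saving of the swap to (3). The factor is $1/\lambda$.

To count type 3 candidates, put $d=N^{2/3}$. If $p$ has degree at most $d$ in $H$, choose $a,v,p,w$ and then $q$. By (4) and (P1), there are $O(n\tau')$ choices for $u$. If $w$ has degree at most $d$, choose $u$ instead and apply (P1) to $q$, using $u\ne p$. If both degrees exceed $d$, choose $p$, $w$ and the edge $(u,q)$, and apply (P2) to $(a,v)$. The total is at most
$$L_3=O\big(N\ell^4d\,n\tau'+(N\ell/d)^2N\ell\,(n\tau')^2\big)=N^{5/3}n^{0.02+o(1)}.$$

*Step 4: the union bound.* Fix $H_0$, its costs and $I$. A code with at least $N/7$ marks of types 1–3 succeeds with total probability at most
$$e^Nn^{-0.3N/7}\exp\Big(\frac{L_0}{\lambda}+n^{0.3}\Big(L_1\tau'+\frac{L_2\tau'}{\lambda}+\frac{L_3}{\lambda}\Big)\Big).$$
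The argument of the exponential is $O(N)$, because $L_3/\lambda=n^{0.68+o(1)}$. Since $0.3/7>0.04$, multiplying by (2) gives $o(1)$. ∎

### 4.2. Main Result

**Proposition 1.** *Let $D=1$. W.h.p., every matching reachable from $\bar M$ by improving 2-swaps costs at least $(0.01-o(1))\ln n$.*

**Proof.** All matchings in the sequence cost at most $2\ell$. Cut the sequence into $O(\ell^3)$ pieces, each of which either is a single swap or saves at most $\ell^{-2}$. By Lemma 2, only $O(N\ell^3)$ rows ever move. By Lemma 1(a), the greedy pairs of the other rows cost at least $\ell-0.99\ell-o(\ell)$. ∎

## 5. Two-Vertex Swaps That Are Mostly Fresh

### 5.1. Number of Changed Pairs

**Lemma 3.** *Let $1\le D\le2$. W.h.p., for every $R$, every improving sequence of 2-swaps from $\bar M$ with $R$ stale swaps ends at a matching $M$ satisfying*
$$|M\setminus\bar M|=\begin{cases}O(\sqrt n\,\ell^3+R\ell),&D=1,\\ O(n/\sqrt\ell+R),&1<D\le2.\end{cases}$$

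**Proof.** Put $\omega=\ln\ell$. By (1) and Lemma 1, w.h.p. we have $1-g_u^D\ge1/\omega$ for all $u$, $\sum_ug_u^D\le2\ell$, and $c(\bar M)=O(\sqrt n)$. Condition on such values of the $g_u$. The other costs are then independent, with densities at most $\omega Dx^{D-1}$.

Set
$$(\lambda,x_0,\beta)=\begin{cases}(\sqrt n\,\ell^2,\ 1,\ e),&D=1,\\ (\sqrt{n\ell},\ n^{-1/4},\ n^{(D-1)/4}),&D>1.\end{cases}$$
Let $\phi(x)=n^{-1/2}+x$. Let $B(x)=\beta$ for $x\le x_0$, and $B(x)=1$ otherwise. For each non-greedy cost, $B$ times its density is at most $3\omega$. Moreover $\mathbb E[B/\phi]\le Q$, where $Q=O(\omega\ell)$ if $D=1$ and $Q=O(\omega)$ if $D>1$.

*Weights.* Give a non-improving swap weight $0$, and an improving stale swap weight $1/(16n)$. Suppose an improving fresh swap removes costs $x_1\le x_2$, forms costs $y_1\le y_2$, and saves $s$. Give it weight
$$X=\frac{\phi(x_1)\phi(x_2)}{\phi(y_1)\phi(y_2)}\,e^{-2\lambda s}\prod_{\text{new pairs}}B(y_i).$$
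The weight of a sequence is the product of the weights of its swaps.

Since $x_2\le2y_2+s$ and $\lambda\ge\sqrt n$, we have $\phi(x_2)\le2\phi(y_2)e^{\lambda s}$. Integrating over the new costs, given all earlier ones, yields
$$\mathbb EX\le\begin{cases}12\omega Q\,\phi(x_1)/\lambda&\text{if two pairs are new},\\ 12\omega\sqrt n/\lambda&\text{if one pair is new}.\end{cases}\tag{5}$$

After any improving sequence, the sum of $\phi$ over the current matching is $O(\sqrt n)$. Also, a given row belongs to at most two swaps that form a greedy pair. Hence the expected weights of all swaps containing a given row sum to at most $1/16+o(1)\le1/4$.

*Summing over sequences.* Assign each swap to the first round after those of all earlier swaps sharing a row with it. Executing the swaps round by round preserves their savings, their freshness and the final matching. The swaps of a round are disjoint, and after round one each contains a row moved in the preceding round. We identify sequences that have the same rounds.

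Suppose the last completed round moved the row set $A$. We claim that all continuations, including the empty one, have total expected weight at most $2^{|A|}$. Disjoint swaps reveal independent costs, and each moves two rows. Induction on the permitted number of further rounds therefore gives the bound
$$\prod_{u\in A}\Big(1+4\sum_{\sigma\ni u}\mathbb EX_\sigma\Big)\le2^{|A|},$$
which proves the claim.

In round one, both formed pairs are new and $y_1\le x_2$. So $Q$ in (5) may be replaced by $\beta\omega\sqrt n\,x_2^D$. Summing over all pairs of rows bounds the expected total weight of all sequences by $e^S$, where
$$S=O\Big(\frac{\omega^2\beta\sqrt n}{\lambda}\sum_u\phi(g_u)\sum_ug_u^D\Big)=O(\omega^2\beta n\ell/\lambda).$$
By Markov's inequality, w.h.p. every sequence has weight at most $ne^S$.

*Weight of a given sequence.* Suppose $M\setminus\bar M$ has $V$ pairs of cost at most $x_0$. Taken over all swaps, the ratios of $\phi$ telescope to
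$$\prod_{\bar M}\phi\Big/\prod_M\phi\ \ge\ e^{-\lambda c(\bar M)}.$$
For a stale swap, the ratio of $\phi$ is at most $4n$ and the product of $B$ over new pairs is at most $n$. The weight of the sequence is therefore at least $\beta^Ve^{-3\lambda c(\bar M)}(64n^3)^{-R}$. It follows that
$$V\ln\beta\le3\lambda c(\bar M)+4R\ell+\ell+S.$$
This gives the stated bounds for $V$. For $D>1$, at most $c(\bar M)/x_0=O(n^{3/4})$ further pairs cost more than $x_0$. ∎

### 5.2. Main Result

**Proposition 2.** *(a) Let $D=1$. W.h.p., the lowest cost reachable from $\bar M$ by improving 2-swaps, at most $\sqrt n$ of them stale, is $(\frac12+o(1))\ln n$. Fresh swaps alone achieve this leading term.*

*(b) Let $1<D\le2$ and $R=R(n)=o(n)$. W.h.p., every matching reachable from $\bar M$ by improving 2-swaps, at most $R$ of them stale, costs $(1-o(1))c(\bar M)$. This exceeds $1.07\,c(M^*)$, and it exceeds $1.38\,c(M^*)$ when $D=2$.*

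**Proof.** The lower bounds follow from Lemmas 1 and 3. For the ratios, note that $\frac{D}{D-1}\Gamma(1+\frac1D)>1.77$ and $(\pi^2/6)^{1/D}<1.65$ on $(1,2]$. At $D=2$ their quotient is $\sqrt{6/\pi}>1.38$.

For the upper bound in (a), put $x=\ell/\sqrt n$. W.h.p. fewer than $\sqrt n$ rows have $g_u>2x$, and all rows $a\le n/2$ have $g_a=O(\ell/n)$. Swap each row $u$ with $g_u>2x$ with an unused row $a\le n/2$ satisfying $c_{ua},c_{au}\le x$. Such a row fails to exist with probability at most $e^{-\ell^2/4}$.

These swaps are fresh and improving. The result costs at most $\sum_u\min(g_u,2x)$, which is $(\frac12+o(1))\ell$ w.h.p. by (1) and Chebyshev's inequality. ∎

## 6. Improving Paths to the Optimum

We first plan a route from $\bar M$ to $M^*$ through matchings that leave one row and one column free. We then join the two free vertices by a short chain of expensive pairs, whose cost absorbs the fluctuations along the route. Put
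$$\theta=n^{-1/D}\ell^3,\qquad K=2\ell^{3D},\qquad\mu=\ell^{-3D-2},\qquad\eta=1/\ell,$$
so that $\theta\ll\mu\ll\eta$.

### 6.1. Surplus and Helpers

An index $a\le n/2$ with $(a,a)\in M^*$ is called a **helper**.

**Lemma 4.** *W.h.p., all pairs of $M^*$ cost at most $\theta$, there are $n^{1-o(1)}$ helpers, and*
$$\sum_u\min(g_u,2\theta)-c(M^*)=\Omega(n\theta\ell^{-3D}).\tag{6}$$

**Proof.** Consider the graph of pairs costing at most $(40\ell/n)^{1/D}$. By a union bound, w.h.p. every nonempty vertex set $S$ on either side has more than $\min(2|S|,n/2)$ neighbors in it.

Take any perfect matching and any pair in it costing more than $\theta$. Alternating searches from the two ends of this pair meet within $O(\ell)$ steps. So the pair can be removed along an alternating cycle whose added pairs cost at most $\theta$ in total. This proves the first assertion.

Applying this repeatedly to $\bar M$ gives $c(M^*)\le\sum_u\min(g_u,\theta)$. By (1), w.h.p. $\Omega(n\ell^{-3D})$ rows have $g_u\ge2\theta$. This proves (6).

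To count helpers, use the original labels and let $k_u$ be the rank of the optimal partner of row $u$ within that row. W.h.p. every vertex has at most $K$ pairs costing at most $\theta$, so all $k_u\le K$.

Exchanging the smallest and the $j$-th smallest entries of a row preserves the distribution of the costs. If $M^*$ used the latter entry, it stays optimal and now uses the smallest. Hence, conditionally on all ranks being at most $K$ and on the ranks of the other rows, $k_u=1$ has probability at least $1/K$. By binomial domination, w.h.p. at least $n/(2K)$ rows have $k_u=1$.

The greedy order is independent of the costs, so w.h.p. at least $n/(4K^3)$ of these rows are among its first $n/K^2$. Among those first rows, the expected number that find their cheapest column taken is at most $n/K^4$. Markov's inequality leaves at least $n/(8K^3)$ helpers w.h.p. ∎

Now expose the greedy matching, the $g_u$, and all costs at most $\theta$. From here on, $M^*$ denotes the cheapest perfect matching using only pairs of cost at most $\theta$. It is determined by the exposed data and w.h.p. equals the optimum. We may also assume that $g_n>2\eta$ and that $g_u\le\theta$ for all $u\le n/2$.

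The unexposed costs with an endpoint at a helper are independent, with law $F$ conditioned to exceed $\theta$. Each lies in a given subinterval of $[\mu,1]$ of length $z$ with probability between $zn^{-o(1)}$ and $2Dz$. At most $K+1$ pairs are exposed at each vertex. We disregard these pairs when searching for helpers below, which changes none of the estimates.

### 6.2. A Route with Small Fluctuations

A **frame** is a matching with $n-1$ pairs. In a **slide**, the free row takes a matched column and frees that column's row, or the same happens with rows and columns interchanged.

**Lemma 5.** *Fix $\epsilon>0$ and let $0<\delta\le n^{-1/D-\epsilon}$. W.h.p. there are frames $P_0,\dots,P_T$ joined by slides, with $T=O(n)$, and numbers $h_t\in[\eta,2\eta]$, such that:*

*(a) $P_0$ is $\bar M$ without $(n,n)$, and $P_T$ is $M^*$ without one non-greedy pair.*

*(b) $c(P_{t+1})+h_{t+1}\le c(P_t)+h_t-\delta$ and $|h_{t+1}-h_t|=O(\mu)$.*

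*(c) Each vertex is free in at most $n^{o(1)}$ frames. No non-greedy pair is added twice, and the pair missing from $P_T$ is never added.*

*(d) Half of the helpers, called reserved, are never moved, and no further costs at them are exposed.*

**Proof.** Reserve half of the helpers and split the rest equally into $Y_1$ and $Y_2$. A *link* from row $p$ to column $v$ is a helper $y$ with $c_{py},c_{yv}\in[\mu,2\mu]$. By Chernoff's bound, w.h.p. each of $Y_1$ and $Y_2$ contains $n^{1-o(1)}$ links for every non-reserved $p$ and $v$.

*Tasks.* View $M^*$ as a permutation, and put $L=\lfloor\eta/(100\theta)\rfloor$. For each nontrivial cycle of length at most $2L$, a *basic task* installs that cycle in place of the greedy pairs.

Cut each longer cycle into segments of between $L$ and $2L$ rows. For a segment $u_1,\dots,u_j$, a basic task installs the cycle
$$u_1\to\cdots\to u_j\to y\to u_1,$$
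where $y\in Y_1$ is a link. There are at most $n/L=n^{1-1/D+o(1)}$ segments, so their links can be distinct.

After all basic tasks, one *closing task* for each long cycle restores its links $y$ to $(y,y)$ and joins its segments. This yields $M^*$.

Every task changes the current perfect matching along a single alternating cycle. If it involves $j$ rows, delete one of its old pairs and slide alternately from the two ends. After $j-1$ slides we have the updated matching without one of its new pairs.

*Moving between tasks.* Four slides lead from $M$ without $(p,q)$ to $M$ without $(u,v)$. Take a link $y\in Y_2$ from $p$ to $v$. Then row $p$ takes column $y$, column $q$ takes row $p$, row $y$ takes column $v$, and column $y$ takes row $y$.

Each vertex belongs to at most two tasks. Among the links not yet used with $p$ or with $v$, choose a least-used one. Then each helper of $Y_2$ is used at most $n^{o(1)}$ times. Choose the starting pair of the last task so that its final missing pair is non-greedy. This gives (c) and (d).

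*Ordering the tasks.* Let $\tilde c$ be the cost with all greedy costs capped at $2\theta$, and put $E_t=\tilde c(P_t)+t\delta$. The *balance* of a task on $j$ rows is the change it makes to $\tilde c$, plus $(j+3)\delta$.

Basic tasks have balances in $[-\eta/10,\eta/10]$. Their balances sum to at most
$$c(M^*)-\tilde c(\bar M)+4\mu n/L+O(n\delta),$$
which is negative by (6).

Start with the task containing $(n,n)$, and delete that pair first. This gives (a). Whenever the running sum of balances is positive, take a basic task of negative balance. Otherwise take one of positive balance if any remain, and an arbitrary one if not. The running sum then never exceeds an earlier value by more than $\eta/5$.

During a basic task and the four slides after it, $E_t-\tilde c(\bar M)$ stays within $\eta/10$ of the preceding running sum. Each closing task has negative balance, and $E_t$ decreases at each of its slides. Between closing tasks, $E_t-\tilde c(\bar M)$ stays within $O(\mu)$ of the running sum. Hence $E_t-E_s\le\eta$ whenever $s\le t$.

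Set
$$h_t=2\eta-E_t+\min_{s\le t}E_s.$$
Then $h_t\in[\eta,2\eta]$ and $h_t+E_t$ is nonincreasing. A slide changes $E_t$ by $O(\mu)$. Capped pairs are never added, so $c(P_t)-\tilde c(P_t)$ is also nonincreasing. This proves (b). ∎

We also use an elementary fact about layered random graphs.

**Lemma 6.** *Fix $0<\epsilon<\gamma\le1$. Take a source, a sink, and a fixed number, at least $2/\epsilon$, of intermediate layers, each of size at least $n^{\gamma-o(1)}$. Join vertices in consecutive layers independently with probability at least $n^{-\gamma+\epsilon-o(1)}$, except for at most $n^{o(1)}$ forbidden edges at each vertex. Then a path runs from source to sink through the layers with probability $1-\exp(-n^{\Omega(1)})$.*

**Proof.** By Chernoff's bound, the reached set grows by a factor of at least $n^{\epsilon/2}$ per layer until it has $n^{\gamma-\epsilon/2}$ vertices, and then keeps that size. The forbidden neighbors of a set of at most that size form a negligible part of the next layer. Finally, the expected number of edges from the last reached set to the sink is at least $n^{\epsilon/2-o(1)}$. ∎

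### 6.3. Main Result

**Proposition 3.** *Fix $D\ge1$ and an integer $k\ge2$ with $D(k-1)>2$. W.h.p., some sequence of $O(n)$ improving $k$-swaps leads from $\bar M$ to the optimal matching. When $k=2$, all its swaps can be chosen fresh.*

**Proof.** It suffices to treat $k=2,3,4$. Apply Lemma 5 with the value of $\delta$ given in each case below. Let $p_t$ and $q_t$ be the free row and column of $P_t$.

For distinct reserved helpers $a_1,\dots,a_j$, let $[t;a_1,\dots,a_j]$ be the perfect matching obtained from $P_t$ by replacing their greedy pairs with
$$(p_t,a_1),\ (a_1,a_2),\ \dots,\ (a_j,q_t).$$
Inserting or deleting one helper in this chain is a 2-swap. So is changing $t$ to $t+1$ with the helpers fixed.

Fix an integer $r$. Such a matching lies in *window $i$ of stage $t$*, for $0\le i\le2r$, if $c(P_t)+h_t$ minus its cost belongs to
$$\Big[\frac{i\delta}{2r+1},\ \frac{(i+1)\delta}{2r+1}\Big).$$
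By Lemma 5(b), moving to a later window or a later stage lowers the cost. Since $g_n>2\eta$, all windows lie below $c(\bar M)$. It therefore suffices to pass through the windows in order and then move to $M^*$.

**Case $k=2$, $D>2$.** Choose $0<\epsilon<\min(\frac1{20},\frac14-\frac1{2D})$. Put $\delta=n^{-1/2+\epsilon}$ and $r=\lceil2/\epsilon\rceil+1$.

Associate with each index $t\in\{0,\dots,T+1\}$ the free vertices of $P_{t-1}$ and $P_t$, where these frames exist. Color the indices with $n^{o(1)}$ colors so that indices sharing a vertex have different colors. For each color, set aside groups $A_0,\dots,A_{r-1}$ of $n^{1-o(1)}$ reserved helpers, all groups being disjoint. Index $t$ uses only the groups of its own color. Different indices then examine disjoint sets of costs between free vertices and helpers.

*Junctions.* For each $t$, choose $a_t\in A_0$ such that $[t-1;a_t]$ is in window $2r$ and $[t;a_t]$ is in window $0$, with all chain pairs costing at least $\eta/4$. At $t=0$ and $t=T+1$ only one window condition applies.

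The two chains share one pair. If its cost is in $[\eta/4,\eta/2]$, each of the other two costs need only fall in an interval of length $\Theta(\delta)$. A helper therefore qualifies with probability at least $\delta^2n^{-o(1)}$, and w.h.p. all $a_t$ exist. For $1\le t\le T$ this probability is also $O(\delta^2)$. So w.h.p. no helper is chosen more than $n^{3\epsilon}$ times.

*Layers.* At stage $t$, let layer $0$ be $\{a_t\}$ and layer $r$ be $\{a_{t+1}\}$. For $0<i<r$, layer $i$ consists of those $a\in A_i$ for which $[t;a]$ is in window $2i$ and
$$\frac{2i\eta}{10r}\le c_{p_ta}\le\frac{(2i+1)\eta}{10r}.$$
W.h.p. all these layers have size at least $n^{1/2+\epsilon-o(1)}$.

Take $a$ in layer $i-1$ and $b$ in layer $i$, and name them $e,f$ so that $c_{p_te}<c_{p_tf}$. Then
$$c([t;e,f])=c([t;f])+c_{ef}-(c_{p_tf}-c_{p_te})-g_e.$$
Thus $[t;e,f]$ is in window $2i-1$ exactly when $c_{ef}$ lies in a certain *target interval*. This interval has length $\Theta(\delta)$ and is contained in $[\mu,1]$. When $c_{ef}$ lies in it, both swaps in $[t;a]\to[t;e,f]\to[t;b]$ improve.

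*Avoiding repeated pairs.* We claim that w.h.p., for each pair $(e,f)$, no point lies in its target intervals for more than $\ell$ stages. Condition on the junctions, and fix an interval of length $\delta$ from a grid.

If neither $e$ nor $f$ is a junction helper, a stage produces a target interval meeting it with probability $O(\delta^3)$. This is because three linearly independent forms in their four costs to $p_t$ and $q_t$ are each confined to length $O(\delta)$. If one of them is a junction helper, at most $2n^{3\epsilon}$ stages are relevant, each with probability $O(\delta)$.

In both cases the stages are independent and the expected count is $n^{-\Omega(1)}$. A union bound proves the claim.

Now reveal the costs between reserved helpers. Award each pair to one stage, chosen uniformly among those whose target interval contains its cost. For a fixed stage, the unexposed pairs between consecutive layers are awarded to it independently, each with probability at least $\delta n^{-o(1)}$. By Lemma 6 with $\gamma=\frac12+\epsilon$, w.h.p. every stage has a path of awarded pairs from $a_t$ to $a_{t+1}$.

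Together with the junctions, these paths give an improving sequence from $\bar M$ to $M^*$. Each swap forms at least one non-greedy pair. No such pair is formed twice: for frame pairs this is Lemma 5(c), for pairs between free vertices and helpers it follows from the coloring, and for pairs between helpers it follows from the awards. Hence all swaps are fresh.

**Preparation for $k=3$ and $k=4$.** Use a fixed number of disjoint groups of reserved helpers, one for each role below, and choose all junctions first. Each search fails with probability $\exp(-n^{\Omega(1)})$, so a union bound covers all stages.

Call a helper $a$ *suitable* for stage $t$ if $c_{p_ta},c_{aq_t}\in[\eta/8,\eta/4]$. Each group contains $n^{1-o(1)}$ suitable helpers. For suitable $a$ and $b$, the matching $[t;a,b]$ lies in a prescribed window exactly when $c_{ab}$ lies in an interval of length $\Theta(\delta)$ inside $[\mu,1]$. We describe junctions for row slides; column slides are symmetric. The first and last swaps insert and delete two helpers, so they are 3-swaps.

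**Case $k=3$, $D>1$.** Put $\epsilon=(1-1/D)/2$, $\delta=n^{-1+\epsilon}$ and $r=\lceil2/\epsilon\rceil+1$.

At a junction we need $[t-1;a,b]$ in window $2r$ and $[t;a,b]$ in window $0$. First choose $a$, suitable for both stages, so that the two required intervals for $c_{ab}$ overlap in at least half their length. This confines $c_{p_ta}-c_{p_{t-1}a}$ to an interval of length $\Theta(\delta)$ within $O(\mu)$ of zero. Then choose a suitable $b$ with $c_{ab}$ in the overlap. Each search has $n^{\epsilon-o(1)}$ expected successes.

Within a stage, we pass from $[t;a,b]$ to $[t;a',b']$ by alternately replacing the first and the second helper:
$$[t;a,b]\to[t;x_1,b]\to[t;x_1,x_2]\to\cdots\to[t;a',x_{2r-2}]\to[t;a',b'].$$
These are 3-swaps. Placing the matchings in successive windows amounts to finding a path $b,x_1,\dots,x_{2r-2},a'$ through layers of suitable helpers. Lemma 6 with $\gamma=1$ provides one.

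**Case $k=4$, $D\ge1$.** Put $\delta=n^{-5/4}$ and $r=2$.

At a junction we use the 4-swap $[t-1;a,b]\to[t;e,b]$, from window $4$ to window $0$. Given the sets of suitable helpers, each suitable $b$ admits both such an $a$ and such an $e$ with probability at least $n^{-1/2-o(1)}$, independently over $b$. So the junction exists.

Within a stage we use the 4-swaps
$$[t;a,b]\to[t;a,x,y]\to[t;z,y]\to[t;z,w,b']\to[t;a',b'].$$
Restrict $x$ and $w$ to helpers with $c_{ax},c_{wb'}\in[\eta/8,\eta/4]$. At least $n^{3/4-o(1)}$ suitable $y$ admit an $x$ that puts the second matching in window $1$. Likewise, at least $n^{3/4-o(1)}$ suitable $z$ admit a $w$ that puts the fourth matching in window $3$.

The costs $c_{zy}$ have not been examined for this stage. The expected number of these pairs that put the middle matching in window $2$ is at least $n^{3/2-o(1)}\delta=n^{1/4-o(1)}$, and the trials are independent. So such a pair exists.

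In each case there are $O(n)$ stages, with $O(1)$ swaps per stage. ∎

## 7. Conclusion

In the balanced problem with uniform costs, no choice of improving two-vertex swaps makes greedy matching nearly optimal, while four-vertex swaps can make it exactly optimal. For fresh two-vertex swaps, the optimum is reachable w.h.p. precisely when $D>2$.

These are asymptotic statements about the swapping process with independent costs. They do not bound the numerical error of the formulas of Shen et al. (2024), which involve further approximations. Our improving paths are also planned using the optimum, so they show what swaps can achieve without giving a practical heuristic.

Three questions remain open:

1. Can two-vertex swaps reach the optimum for $1<D\le2$ if linearly many stale swaps, or more, are allowed?
2. Do three-vertex swaps suffice for $D=1$?
3. What is the best constant in Proposition 1? Our results place it between $0.01$ and $1/2$.
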